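# Root-$n$ estimation of the distribution of conditionally centered errors requires the regression rate $n^{-1/4}$ in $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression with conditionally centered errors whose distribution may depend on the covariate in any way, subject to bounds on the fourth moment and the Fisher information. The covariate distribution is arbitrary, and the regression function lies in an arbitrary class of functions bounded by one. We show that, up to a constant factor and an exponentially small term, estimating $E[h(\varepsilon)]$ from $n$ observations is at least as hard as estimating the whole regression function in $L_1$ from $48n^2$ observations with normal errors. This holds for every $h$ of at most quadratic growth that is not the sum of a quadratic polynomial and a periodic function. Hence the minimax rate $n^{-1/2}$ for the functional forces the regression rate $O(n^{-1/4})$, and uniform asymptotic normality forces $o(n^{-1/4})$. Conversely, suppose the regression rate in $L_2$ is $n^{-\beta}$. We construct $n^{1/2}$-consistent estimators for bounded Lipschitz $h$ if $\beta>1/4$, and for the error distribution function at a point if $\beta>1/3$. In nonparametric models they can be chosen efficient. Neither norm can be replaced by the other.

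*Key words and Phrases.* Minimax lower bound, change of measure, metric entropy, balancing weights, i.i.d. representation.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair with $Y=r(X)+\varepsilon$ and $E(\varepsilon\mid X)=0$. The regression function lies in a given class $\mathcal R$, and the conditional error distribution is not assumed to vary smoothly with the covariate. Müller, Schick and Wefelmeyer (2004), referred to as MSW, call this a type II model, as opposed to a type I model with independent error and covariate. We ask for which classes $\mathcal R$ a functional $E[h(\varepsilon)]$ can be estimated at the rate $n^{-1/2}$.

MSW calculate the efficient influence function for an *arbitrary* regression model. They attain it in two cases: for smooth parametric families, and for functions of one variable with Hölder smoothness above $3/2$. For other regression estimators they give a result that needs a bracketing condition, and they leave open when it applies. Müller, Schick and Wefelmeyer (2009) treat the type I model with $d$ covariates and smoothness above $3d/2$. Wornbard, Shen, Meunier and Gretton (2026) allow dependent errors and estimate kernel functionals of $(X,\varepsilon)$. They assume the rate $o_p(n^{-1/4})$ for the regression estimator, and a rate for its product with a second estimation error.

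The rate $n^{-1/4}$ is the standard *sufficient* condition of semiparametric theory; see Newey (1994) and Chernozhukov et al. (2018). For some functionals it is too strong. Quadratic functionals can be estimated at the rate $n^{-1/2}$ in smoothness classes where the function itself has a rate close to $n^{-1/6}$; see Bickel and Ritov (1988). One may therefore hope that special structure of $\mathcal R$ permits a similar gain for the error distribution. We show that, when the regression error is measured in $L_1$, no bounded class has such a structure.

Let $M$ be the covariate distribution, and let the members of $\mathcal R$ be bounded by one. Write $R_n$ for the minimax risk for $E[h(\varepsilon)]$ when the conditional error densities have bounded fourth moments and Fisher informations. Write $S_{n,p}$ for the minimax $L_p(M)$ risk for $r$ under standard normal errors. Theorem 1 gives
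$$S_{48n^2,\,1}\le CR_n+6e^{-n}.\tag{1.1}$$
This holds for *every* class $\mathcal R$, *every* $M$ and *every* $n$, with a constant that depends on none of them, and $M$ may be known. The function $h$ must grow at most quadratically, and it must not be a quadratic polynomial plus a function with a period in $(0,2]$. The inequality fails for each of these excluded sums.

By (1.1), $R_n=O(n^{-1/2})$ implies $S_{n,1}=O(n^{-1/4})$. We also show that a uniformly asymptotically normal estimator can exist only if $S_{n,1}=o(n^{-1/4})$. For closed convex classes, $n^{1/2}$-consistency at each single distribution already implies $S_{n,1}=O(n^{-1/4})$.

Section 3 contains a converse, again for arbitrary $\mathcal R$ and $M$. There the covariate may have an unknown density with respect to $M$, bounded and bounded away from zero. Suppose $S_{n,2}=O(n^{-\beta})$. Theorem 2 gives the rate $n^{-1/2}$ for bounded Lipschitz $h$ if $\beta>1/4$, and for $h$ of bounded variation if $\beta\ge1/3$. No bracketing or Donsker condition is used. With strict inequalities for $\beta$, Theorem 3 attains the influence function of MSW for the tangent space spanned by the differences of members of $\mathcal R$, provided its weight function is bounded. This proviso always holds in nonparametric models.

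For example, take a Hölder ball of smoothness $s$ on $[0,1]^d$, with $M$ uniform. Both regression risks have order $n^{-s/(2s+d)}$; see Stone (1982). For a bounded, nonperiodic Lipschitz function $h$, there is an efficient estimator if $s>d/2$, no uniformly asymptotically normal estimator if $s=d/2$, and no $n^{1/2}$-consistent estimator if $s<d/2$.

Section 4 applies the lower bound argument to two other functionals. For the error variance, which is excluded from (1.1), the rate $n^{-1/6}$ in $L_2$ is necessary in every convex class. For the mean of a response missing at random, with only a moment bound on the inverse response probability, the rate $n^{-1/4}$ in $L_2$ is necessary in every class. Section 5 shows that the two norms in our results on $E[h(\varepsilon)]$ cannot be interchanged.

Earlier lower bounds for such functionals are mostly of two kinds. The first kind concerns a particular class and uses priors adapted to it. See Ritov and Bickel (1990), Birgé and Massart (1995) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) for smoothness classes, and Cai and Guo (2017) for sparse regression. The Hölder threshold $d/2$ is what the formula of Robins et al. gives when one nuisance function has no smoothness. The second kind concerns the worst case among all structures compatible with given error bounds; see Balakrishnan, Kennedy and Wasserman (2023), Gu, Yin, Cai and Fan (2026) and Gu (2026). Such bounds show that some model is hard, but do not decide whether a given model is. Mou, Wainwright and Bartlett (2022) give lower bounds for linear functionals over classes that shatter large sets. Kennedy (2022) lists minimax rates beyond Hölder classes as an open problem.

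Our proof of (1.1) uses no prior. It turns any estimator of the functional into an estimator of $r$. The idea of replacing one of two independent samples by many copies of it comes from Babai and Kimmel (1997) in communication complexity; see also Newman and Szegedy (1996). We combine it with the change of measure used for PAC-Bayesian bounds by McAllester (1999). Blais, Canonne and Gur (2019) derive lower bounds for testing discrete distributions from the same communication results. The closest statistical analogue of (1.1) that we know is due to Jia and Polyanskiy (2025). They give a square-root relation between the sample sizes for testing and for estimation in orthosymmetric convex Gaussian sequence models.

Our conditions do not decide every case. For Lipschitz $h$ and $\beta=1/4$, our upper bound carries a logarithm. For the distribution function we leave the range $1/4\le\beta<1/3$ open. The estimators use nets of $\mathcal R$, and we do not address their computation.

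## 2. Necessary conditions for functionals of the error distribution

Let $M$ be a distribution on a standard Borel space $\mathcal X$, and write $\|\cdot\|_p$ for the norm of $L_p(M)$. Let $\mathcal R$ be a nonempty class of measurable functions from $\mathcal X$ to $[-1,1]$. Fix $C_0>3$. The model $\mathcal P(M)$ consists of the laws
$$P(dx,dy)=M(dx)f(x,y-r(x))\,dy,\qquad r\in\mathcal R,$$
for which each $f(x,\cdot)$ is an absolutely continuous density with
$$\int zf(x,z)\,dz=0,\qquad\int z^4f(x,z)\,dz\le C_0,\qquad\int\frac{f'(x,z)^2}{f(x,z)}\,dz\le C_0.\tag{2.1}$$
These conditions imply Assumptions A1 to A3 of MSW. In particular, $\tau^2(x)=E(\varepsilon^2\mid X=x)$ lies in $[1/C_0,C_0]$.

Let $\varphi$ be the standard normal density, and let $Q_r$ be the member of $\mathcal P(M)$ with regression function $r$ and $f(x,\cdot)=\varphi$. With $\chi(P)=E[h(\varepsilon)]$ define
$$R_n=\inf_T\sup_{P\in\mathcal P(M)}E_P|T-\chi(P)|,\qquad S_{n,p}=\inf_{\hat r}\sup_{r\in\mathcal R}E_{Q_r}\|\hat r-r\|_p .$$
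The estimators are based on $n$ observations. They may be randomized and may depend on $M$ and $\mathcal R$.

For $\delta>0$ and $0<\eta<1/2$, call an estimator $T$ of a parameter $\chi$ *$(\delta,\eta)$-accurate* if, throughout the model,
$$P(T>\chi+\delta)\le\tfrac12-\eta\quad\text{and}\quad P(T<\chi-\delta)\le\tfrac12-\eta .$$
By Markov's inequality, $\chi(P)$ has a $(\delta,1/4)$-accurate estimator for every $\delta>4R_n$.

We begin with a lemma on experiments consisting of two independent parts. It says that the second part can be dispensed with, simultaneously for all values of its parameter, if the first part is repeated often enough.

**Lemma 1.** *Let $\xi$ and $\zeta$ be independent. Suppose the law of $\xi$ depends only on a parameter $r$, and the law $\Pi_v$ of $\zeta$ only on a parameter $v\in V$. Suppose the Kullback–Leibler divergence of each $\Pi_v$ from some fixed law $\Pi$ is at most $I$. Let $T(\xi,\zeta)$ be $(\delta,\eta)$-accurate for $\chi(r,v)$, and let $t>0$ and $k>(I+t)/\eta^2$. Then there are estimators $\hat\chi(v)$, based only on $k$ independent copies of $\xi$, such that for each $r$, with probability at least $1-3e^{-t}$,*
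$$|\hat\chi(v)-\chi(r,v)|\le\delta\quad\text{for all }v\in V.$$

**Proof.** For a fixed value $z$ of $\zeta$, let $F_z$ be the distribution function of $T(\xi,z)$. Let $\hat F_z$ be the empirical distribution function of $T(\xi_1,z),\dots,T(\xi_k,z)$, and put $D(z)=\sup|\hat F_z-F_z|$. The Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990) states that $P(D(z)>s)\le2e^{-2ks^2}$. Hence $E[e^{kD(z)^2}]\le3$. By Fubini's theorem and Markov's inequality, the event
$$\int e^{kD^2}\,d\Pi\le e^t$$
has probability at least $1-3e^{-t}$. This event does not involve $v$. On it, Jensen's inequality gives, for all $v$,
$$k\Big(\int D\,d\Pi_v\Big)^2\le\int kD^2\,d\Pi_v\le\int\log\frac{d\Pi_v}{d\Pi}\,d\Pi_v+\log\int e^{kD^2}d\Pi\le I+t<k\eta^2 .$$

The mixture $\hat G_v=\int\hat F_z\,\Pi_v(dz)$ can be computed from $\xi_1,\dots,\xi_k$. By the last display, its supremum distance from $\int F_z\,\Pi_v(dz)$ is less than $\eta$. The latter is the distribution function of $T(\xi,\zeta)$ under $(r,v)$. Thus $\hat G_v$ puts mass less than $1/2$ on each of the half-lines $(-\infty,\chi(r,v)-\delta)$ and $(\chi(r,v)+\delta,\infty)$. Take for $\hat\chi(v)$ the smallest median of $\hat G_v$. □

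Any randomization in $T$ can be included in $\zeta$ without changing $I$. To apply the lemma we need the following condition.

**Assumption A.** The function $h$ is measurable, $h(z)/(1+z^2)$ is bounded, and there is no $t\in(0,2]$ for which $z\mapsto h(z+t)-h(z)$ is almost everywhere affine.

The last requirement excludes exactly the sums of a polynomial of degree at most two and a function with a period $t\in(0,2]$. It holds for $h(z)=|z|$ and for indicators of half-lines.

**Theorem 1.** *Suppose Assumption A holds. There is a constant $C$, depending only on $h$ and $C_0$, with the following property. If $E[h(\varepsilon)]$ has a $(\delta,\eta)$-accurate estimator based on $n$ observations from $\mathcal P(M)$, then*
$$S_{N,1}\le C\delta+6e^{-n}\quad\text{for all }N\ge3n^2/\eta^2 .$$
*In particular, (1.1) holds.*

**Proof.** We first construct perturbations of the error density. Let $\psi=\omega''$, with $\omega$ infinitely differentiable and of compact support. Then $\int\psi(y)\,dy=\int y\psi(y)\,dy=0$, and
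$$B_\psi(s)=\int h(y-s)\psi(y)\,dy=\int h(z)\psi(z+s)\,dz$$
is smooth. Its divided difference $(B_\psi(s)-B_\psi(t))/(s-t)$, read as $B_\psi'(s)$ for $s=t$, is continuous on $[-1,1]^2$.

At no point can this divided difference vanish for all $\psi$. For $s\ne t$, the second distributional derivative of $h(\cdot-s)-h(\cdot-t)$ would be zero, so this function would be affine. For $s=t$, the third derivative of $h$ would be zero, so $h$ would be a polynomial of degree at most two. Both contradict Assumption A. By compactness there are finitely many such functions $\psi_1,\dots,\psi_J$ and a $c>0$ for which, with $B_j=B_{\psi_j}$,
$$\sum_{j=1}^J|B_j(s)-B_j(t)|\ge c|s-t|,\qquad s,t\in[-1,1].\tag{2.2}$$
After rescaling we may assume that $\sum_j|\psi_j|\le\varphi/2$.

Let $V$ be the set of measurable maps $v:\mathcal X\to[-1,1]^J$. For $v\in V$,
$$p_v(x,y)=\varphi(y)+\sum_{j=1}^Jv_j(x)\psi_j(y)$$
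is a density in $y$ with mean zero. For small $\pi>0$ define $P_{r,v}$ as follows. With probability $1-\pi$, draw $(X,Y)$ from $Q_r$ and report $(X,Y/(1-\pi))$. With probability $\pi$, report a draw from $M(dx)p_v(x,y)\,dy$. The covariate has law $M$, and the conditional density of the response is
$$(1-\pi)^2\varphi\big((1-\pi)y-r(x)\big)+\pi p_v(x,y).$$
Its mean is $r(x)$. Its fourth central moment is $3+O(\pi)$. Since Fisher information is convex, its Fisher information is at most $1+O(\pi)$. These bounds are uniform in $x$, $r$ and $v$. We can therefore fix $\pi$, depending only on $h$ and $C_0$, so that all $P_{r,v}$ belong to $\mathcal P(M)$.

The functional at $P_{r,v}$ is
$$\chi(r,v)=\int A(r(x))\,M(dx)+\pi\sum_{j=1}^J\int v_j(x)B_j(r(x))\,M(dx),$$
with the smooth function
$$A(s)=\int h(z)\big((1-\pi)^2\varphi((1-\pi)z-\pi s)+\pi\varphi(z+s)\big)\,dz .$$
Put $d(r,g)=\sup_{v\in V}|\chi(r,v)-\chi(g,v)|$. We have
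$$\pi c\,\|r-g\|_1\le d(r,g)\le C\|r-g\|_1 .\tag{2.3}$$
The upper bound holds because $A$ and the $B_j$ are Lipschitz on $[-1,1]$. For the lower bound let $v_j$ be the sign of $B_j(r)-B_j(g)$, subtract the values of $\chi(r,\cdot)-\chi(g,\cdot)$ at $v$ and at $-v$, and use (2.2).

Now let $\xi$ consist of $n$ observations from $Q_r$. Let $\zeta$ consist of $n$ observations from $M(dx)p_v(x,y)\,dy$ and $n$ independent coins with success probability $\pi$. A sample of size $n$ from $P_{r,v}$ is a fixed function of $(\xi,\zeta)$. Since $p_v\le3\varphi/2$, the law of $\zeta$ has divergence at most $n$ from its law under $v=0$. Lemma 1 applies with $I=t=n$ and some $k\le3n/\eta^2$. It yields estimators $\hat\chi(v)$ based on at most $3n^2/\eta^2$ observations from $Q_r$.

Choose countable subsets $V_0\subset V$ and $\mathcal R_0\subset\mathcal R$ that are dense for the $L_1(M)$ norms. Let $\hat r$ be the first $g\in\mathcal R_0$ with $|\chi(g,v)-\hat\chi(v)|\le2\delta$ for all $v\in V_0$, and let $\hat r=0$ if there is none. On the event of Lemma 1 such a $g$ exists by the upper bound in (2.3), and $d(\hat r,r)\le3\delta$. The lower bound in (2.3) then gives $\|\hat r-r\|_1\le3\delta/(\pi c)$. Off that event the loss is at most 2. This proves the first assertion. For (1.1) take $\eta=1/4$ and let $\delta$ decrease to $4R_n$. □

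The proof uses only error densities with normal tails that differ from $\varphi$ by $O(\pi)$ in $L_1$. An arbitrarily small fixed departure from the normal type I model therefore suffices, at the price of a larger constant.

The last requirement of Assumption A cannot be weakened. Suppose $h$ is a quadratic polynomial plus a function $h_0$ with period $t\le2$. Let $M$ be nonatomic, and let $\mathcal R$ consist of all measurable functions with values $\pm t/2$. Then $h_0(\varepsilon)=h_0(Y-t/2)$ and $E[\varepsilon^2]=E[Y^2]-t^2/4$. Thus $R_n=O(n^{-1/2})$, although $S_{n,1}$ does not tend to zero.

Call a sequence $T_n$ *uniformly asymptotically normal* if there are positive numbers $\sigma_n(P)\le\sigma<\infty$ such that the distribution function of $n^{1/2}(T_n-\chi(P))/\sigma_n(P)$ converges to the standard normal one, uniformly in its argument and in $P$.

**Corollary.** *Suppose Assumption A holds.*

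*(a) If $R_n=O(n^{-1/2})$, then $S_{n,1}=O(n^{-1/4})$.*

*(b) If some estimator is uniformly asymptotically normal on $\mathcal P(M)$, then $S_{n,1}=o(n^{-1/4})$.*

*(c) Let $\mathcal R$ be convex and closed in $L_1(M)$. If some estimator satisfies $T_n=\chi(P)+O_p(n^{-1/2})$ under each $P\in\mathcal P(M)$, then $S_{n,1}=O(n^{-1/4})$.*

**Proof.** Part (a) follows from (1.1), because $S_{n,1}$ is nonincreasing.

For (b) fix $\eta\le1/4$. The standard normal probability of $[0,4\eta]$ exceeds $\eta$. Hence $T_n$ is $(4\sigma\eta n^{-1/2},\eta)$-accurate for large $n$. Theorem 1 with $n=\lfloor\eta(N/3)^{1/2}\rfloor$ gives
$$\limsup_{N\to\infty}N^{1/4}S_{N,1}\le C\sigma\eta^{1/2}.$$
Now let $\eta\to0$.

For (c), note that $\mathcal R\times V$ is complete in the $L_1(M)$ metrics. On this space $\chi(r,v)$ is continuous, and $P_{r,v}$ is continuous in total variation. The sets
$$E_K=\big\{(r,v):P_{r,v}^n\big(|T_n-\chi(r,v)|>Kn^{-1/2}\big)\le1/4\text{ for all }n\ge K\big\},\qquad K=1,2,\dots,$$
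are therefore closed, and they cover $\mathcal R\times V$. By Baire's theorem one of them has an interior point $(r_0,v_0)$. For some $s\in(0,1)$ it then contains the product of
$$\mathcal R_s=(1-s)r_0+s\mathcal R\quad\text{and}\quad V_s=(1-s)v_0+sV .$$
The proof of Theorem 1 applies to these two sets, with an extra factor $s$ on the left of (2.3). So $\mathcal R_s$ has $L_1$ risk $O(n^{-1/4})$.

Let $Z$ be an independent standard normal variable. Replacing $Y$ by $(1-s)r_0(X)+sY+(1-s^2)^{1/2}Z$ turns an observation from $Q_r$ into one from $Q_{(1-s)r_0+sr}$. Hence the risk of $\mathcal R$ is at most $1/s$ times that of $\mathcal R_s$. □

## 3. Constructions of estimators for arbitrary regression models

In this section the true covariate distribution $M'$ is unknown. We work in the union $\mathcal P^+$ of the models $\mathcal P(M')$ with $1/C_0\le dM'/dM\le C_0$. Unless stated otherwise, the constants $c$ and $C$ do not depend on $n$ or on $P\in\mathcal P^+$.

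**Assumption B1.** The function $h$ is bounded and measurable, and for some $\alpha\in(0,1]$,
$$\sup_t\int_t^{t+1}(h(z+s)-h(z))^2\,dz\le C|s|^{2\alpha},\qquad s\in\mathbf R .$$

This holds with $\alpha=1$ for bounded Lipschitz functions and with $\alpha=1/2$ for functions of bounded variation.

**Assumption B2.** We have $S_{n,2}=O(n^{-\beta})$ for some $\beta$ with $1/(2+2\alpha)\le\beta<1/2$.

By (2.1), $\int|f'(x,z)|\,dz\le C_0^{1/2}$. The suprema of $f(x,\cdot)$ over the intervals $[j,j+1]$ therefore have sum at most $1+C_0^{1/2}$, and Assumption B1 gives
$$\int(h(z-s)-h(z-t))^2f(x,z)\,dz\le C|s-t|^{2\alpha}.\tag{3.1}$$
The function $\mu(x,s)=\int h(z-s)f(x,z)\,dz$ has derivative $\mu'(x,s)=\int h(z-s)f'(x,z)\,dz$ in $s$. Put $a(x)=\mu'(x,0)$. This function is bounded. By (3.1) and the Cauchy–Schwarz inequality,
$$|\mu'(x,s)-a(x)|\le C|s|^\alpha,\qquad|\mu(x,s)-\mu(x,0)-a(x)s|\le C|s|^{1+\alpha}.\tag{3.2}$$

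We need two lemmas of a familiar kind. The first uses a min-max estimator in the style of Audibert and Catoni (2011). The second goes back to Birgé (1983) and Yang and Barron (1999).

**Lemma 2.** *For each finite $\mathcal G\subset\mathcal R$ there is an estimator $\hat r\in\mathcal G$, based on $m$ observations, such that for $P\in\mathcal P^+$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat r-r\|_2^2\le C\Big(\min_{g\in\mathcal G}\|g-r\|_2^2+\frac{\log|\mathcal G|+t}{m}\Big).$$

**Proof.** Put $D(g)=\int(g-r)^2dM'$ and $Z_i=(Y_i-g(X_i))^2-(Y_i-g'(X_i))^2$. With $\lambda=1/(8C_0+32)$ we have
$$E[Z_i]=D(g)-D(g'),\qquad E[Z_i^2]\le(D(g)+D(g'))/\lambda .$$
The odd function $\Psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ satisfies $e^{\Psi(z)}\le1+z+z^2/2$. Hence $W(g,g')=\sum_i\Psi(\lambda Z_i)$ is antisymmetric, and
$$\log E[e^{W(g,g')}]\le m\lambda(3D(g)-D(g'))/2 .$$

Let $g_0$ minimize $D$ over $\mathcal G$, and put $\ell=\log|\mathcal G|+t$. With probability at least $1-e^{-t}$,
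$$W(g_0,g)\le m\lambda(3D(g_0)-D(g))/2+\ell\quad\text{for all }g\in\mathcal G .$$
Let $\hat r$ minimize $\max_{g'}W(g,g')$ over $g$. On the above event,
$$m\lambda(D(\hat r)-3D(g_0))/2-\ell\le W(\hat r,g_0)\le\max_gW(g_0,g)\le3m\lambda D(g_0)/2+\ell .$$
Thus $D(\hat r)\le6D(g_0)+4\ell/(m\lambda)$. The norms of $L_2(M)$ and $L_2(M')$ are equivalent, and the result follows. □

**Lemma 3.** *For $q>0$ the following statements are equivalent.*

*(i) $S_{n,2}=O(n^{-1/(2+q)})$.*

*(ii) For $\gamma\in(0,1]$, every $\gamma$-separated subset $\mathcal G$ of $\mathcal R$ within distance $2\gamma$ of a member of $\mathcal R$ has $\log|\mathcal G|\le C\gamma^{-q}$.*

*(iii) For $\gamma\in(0,1]$, there is a $\gamma$-net $\mathcal G\subset\mathcal R$ with $\log|\mathcal G|\le C\gamma^{-q}$.*

*All distances are in $L_2(M)$.*

**Proof.** The divergence of $Q_r$ from $Q_g$ is $\|r-g\|_2^2/2$. Suppose the members of a finite set $\mathcal G$ as in (ii) can be identified from $N$ observations with probability at least $3/4$. Then Fano's inequality gives
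$$\tfrac34\log|\mathcal G|\le2N\gamma^2+\log2 .\tag{3.3}$$
Under (i), some $N\le C\gamma^{-2-q}$ gives risk below $\gamma/8$, and hence such an identification. This proves (ii).

Under (ii), a $2\gamma$-net can be refined to a $\gamma$-net by taking a maximal $\gamma$-separated set in each ball. Start from a single point, which is a 2-net, and sum a geometric series to get (iii). Finally, (iii) implies (i) by Lemma 2 with $\gamma=n^{-1/(2+q)}$. □

We now describe the estimator. Like the estimator of MSW for nonlinear regression, it adds a weighted average of residuals to the residual-based empirical estimator. Here the weights must also remove the bias due to $\hat r$. We choose them by balancing conditions, as Hirshberg and Wager (2021) do for linear functionals of $r$ over Donsker classes. Since $h$ need not be differentiable and $\mathcal R$ need not be Donsker, we balance finite differences of $h$ along rescaled and truncated increments of a chain of nets.

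Discarding at most two observations, assume $n=3m$. Split the sample into three parts of size $m$, and write $P_j$ for the average over part $j$. Put $q=1/\beta-2$, so that $0<q\le2\alpha$, and define
$$\gamma_k=2^{-k}n^{-\beta},\qquad b_k=(\gamma_k^{-q}/n)^{1/2}=2^{kq/2}\gamma_0,\qquad\lambda_k=b_k/\gamma_k .$$
Let $k^*$ be the largest $k$ with $b_k\le1$. By Lemma 3 there are $\gamma_k$-nets $\mathcal G_k\subset\mathcal R$ with $\log|\mathcal G_k|\le Cnb_k^2$. Set $\mathcal G_{-1}=\mathcal G_0$.

Compute $\hat r\in\mathcal G_0$ from the first part as in Lemma 2. Write $\Delta=\hat r-r$ and $\hat\varepsilon_i=Y_i-\hat r(X_i)$. For a suitable constant $C_1$,
$$P(\|\Delta\|_2>C_1\gamma_0)\le e^{-n\gamma_0^2}.\tag{3.4}$$
For $0\le k\le k^*$ let
$$\mathcal L_k=\{g-g':g\in\mathcal G_k,\ g'\in\mathcal G_{k-1},\ \|g-g'\|_2\le(C_1+3)\gamma_k\}.$$
For $u\in\mathcal L_k$ let $\bar u$ be $\lambda_ku$ truncated to $[-1,1]$; we suppress its dependence on $k$. Then
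$$\|\bar u\|_2\le Cb_k,\qquad|\lambda_ku-\bar u|\le\lambda_k^2u^2 .\tag{3.5}$$

Given $\Lambda\ge1$, call a vector $w=(w_i)$, indexed by the third part, *balanced* if $\max_i|w_i|\le\Lambda$ and
$$\Big|P_2\big[h(\hat\varepsilon-\bar u(X))-h(\hat\varepsilon)\big]-P_3\big[w\,\bar u(X)\big]\Big|\le\Lambda b_k^{1+\alpha},\qquad u\in\mathcal L_k,\ 0\le k\le k^*.\tag{3.6}$$
These are finitely many linear inequalities, and they do not involve the responses of the third part. Let $\hat w$ be a function computed from the first two parts. Let $w$ be the balanced vector nearest to $(\hat w(X_i))$ in Euclidean distance, and let $w=0$ if there is none. Our estimator is
$$\hat H=P_3\big[h(\hat\varepsilon)+w\hat\varepsilon\big].$$

**Theorem 2.** *Suppose Assumptions B1 and B2 hold. Take $\hat w=0$ and $\Lambda$ a sufficiently large constant. Unless $\alpha=1$ and $\beta=1/4$,*
$$\sup_{P\in\mathcal P^+}E_P|\hat H-\chi(P)|=O(n^{-1/2}).$$
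*For $\alpha=1$ and $\beta=1/4$ the bound is $O(n^{-1/2}\log n)$. If $\beta>1/(2+2\alpha)$, a randomized version of $\hat H$ is uniformly asymptotically normal on $\mathcal P^+$.*

**Proof.** Let $U$ be the closed linear span of $\{g-g':g,g'\in\mathcal R\}$ in $L_2(M')$. Let $w^0$ be a bounded function with $w^0-a$ orthogonal to $U$. We first show that
$$P\big((w^0(X_i))\text{ is not balanced}\big)\le Ce^{-n\gamma_0^2}\tag{3.7}$$
once $\Lambda$ exceeds a constant that depends on $w^0$ only through $\sup|w^0|$.

Condition on the first part, and assume $\|\Delta\|_2\le C_1\gamma_0$. The expression inside the absolute value in (3.6) is an average of $m$ independent bounded variables. Their mean is
$$\int\big(\mu(x,\Delta+\bar u)-\mu(x,\Delta)-a\bar u\big)\,dM'+\int(a-w^0)(\bar u-\lambda_ku)\,dM' .$$
By (3.2), (3.5) and $\gamma_0\le b_k\le1$, this is $O(b_k^{1+\alpha})$. Their variance is $O(b_k^{2\alpha})$ by (3.1) and (3.5). For large $\Lambda$, Bernstein's inequality bounds the probability of violating one inequality in (3.6) by $2\exp(-c\Lambda nb_k^2)$. We have $\log|\mathcal L_k|\le Cnb_k^2$ and $nb_k^2=2^{kq}n\gamma_0^2$. Summing over $u$ and $k$ and using (3.4), we obtain (3.7).

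Since $\hat\varepsilon=\varepsilon-\Delta(X)$, we can write
$$\hat H=P_3[h(\varepsilon)+w\varepsilon]+P_3[h(\hat\varepsilon)-h(\varepsilon)-a\Delta]-P_3[(w-a)\Delta].\tag{3.8}$$
Given the first part, with $\|\Delta\|_2\le C_1\gamma_0$, the second term has mean $O(\gamma_0^{1+\alpha})$ by (3.2) and variance $O(\gamma_0^{2\alpha}/n)$ by (3.1). As $n^{-1/2}\le\gamma_0$, its absolute moment is $O(\gamma_0^{1+\alpha})$.

For the third term choose $r_k\in\mathcal G_k$ with $\|r_k-r\|_2\le\gamma_k$. Put $r_{-1}=\hat r$ and $u_k=r_k-r_{k-1}$, so that
$$-\Delta=\sum_{k=0}^{k^*}u_k+(r-r_{k^*}).$$
Consider the event that $\|\Delta\|_2\le C_1\gamma_0$ and $(a(X_i))$ is balanced. There $u_k\in\mathcal L_k$, and $w$ is balanced as well. Thus $|P_3[(w-a)\bar u_k]|\le2\Lambda b_k^{1+\alpha}$. With (3.5) this gives
$$|P_3[(w-a)\Delta]|\le2\Lambda\Big(\sum_{k=0}^{k^*}\big(\gamma_kb_k^\alpha+\lambda_kP_3[u_k^2]\big)+P_3|r-r_{k^*}|\Big).$$
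We have $\lambda_k\|u_k\|_2^2\le C\gamma_kb_k\le C\gamma_kb_k^\alpha$ and $b_{k^*}>2^{-q/2}$. Given the first part, the right-hand side therefore has mean at most $C\Lambda\delta_n$, where
$$\delta_n=\sum_{k=0}^{k^*}\gamma_kb_k^\alpha=\gamma_0^{1+\alpha}\sum_{k=0}^{k^*}2^{k(q\alpha/2-1)} .$$

Off the event just considered, the last two terms of (3.8) are bounded by $C\Lambda$. This has probability $O(\exp(-n^{1-2\beta}))$, by (3.4) and by (3.7) with $w^0=a$. Hence, for every choice of $\hat w$ and all sufficiently large $\Lambda$,
$$E\big|\hat H-P_3[h(\varepsilon)+w\varepsilon]\big|\le C\Lambda\delta_n .\tag{3.9}$$
Unless $\alpha=1$ and $\beta=1/4$, we have $q\alpha<2$ and $\delta_n=O(n^{-(1+\alpha)\beta})=O(n^{-1/2})$. In the remaining case $\delta_n=O(n^{-1/2}\log n)$.

Let $\mathcal F$ be generated by the first two parts and the covariates of the third. The weights are $\mathcal F$-measurable, so $P_3[w\varepsilon]$ has second moment at most $\Lambda^2C_0/m$. Also, $P_3[h(\varepsilon)]$ is unbiased with variance $O(1/m)$. The risk bounds follow.

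Finally let $\beta>1/(2+2\alpha)$, so that $\delta_n=o(n^{-1/2})$. Let $\bar V$ be the average of the conditional variances of $h(\varepsilon_i)+w_i\varepsilon_i$ given $\mathcal F$, and put $\nu=E[\mu(X,0)^2]$. By (2.1), (3.1), (3.4) and Chebyshev's inequality,
$$\hat V=P_3[(h(\hat\varepsilon)+w\hat\varepsilon)^2]=\bar V+\nu+o_p(1)$$
uniformly in $P$. Choose a constant $C_2$ that always exceeds $\bar V+\nu+1$. With an independent standard normal $Z$, put $T_n=\hat H+m^{-1/2}(C_2-\hat V)_+^{1/2}Z$.

Apply (3.9) and, conditionally on $\mathcal F$, Lyapunov's theorem. They show that $m^{1/2}(T_n-P_3[\mu(X,0)])$ is conditionally asymptotically normal with the nonrandom variance $C_2-\nu$. The $\mathcal F$-measurable variable $m^{1/2}(P_3[\mu(X,0)]-\chi)$ is asymptotically normal with variance $\nu-\chi^2$. Their sum is thus asymptotically normal with variance $C_2-\chi^2\ge1$. The argument applies along every sequence of laws in $\mathcal P^+$, which gives uniformity. □

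We turn to efficiency. Put $\rho(x)=E(\varepsilon h(\varepsilon)\mid X=x)$, and let $U$ be as in the preceding proof. Let $u^*$ be the projection of $\tau^2a+\rho$ onto $U$ in $L_2(\tau^{-2}dM')$, and put
$$w^*=(u^*-\rho)/\tau^2 .$$
Then $w^*-a$ is orthogonal to $U$ in $L_2(M')$. By Section 2 of MSW, the efficient influence function is $h(\varepsilon)-E[h(\varepsilon)]+w^*(X)\varepsilon$ when the covariate distribution is unknown and the regression model has tangent space $U$. In the nonparametric case $U=L_2(M')$ we have $w^*=a$, which is bounded.

**Theorem 3.** *Suppose Assumptions B1 and B2 hold with $\beta>1/(2+2\alpha)$. There is an estimator $\hat H^*$ such that, under each $P\in\mathcal P^+$ for which $w^*$ is bounded,*
$$\hat H^*=\frac1n\sum_{i=1}^n\big(h(\varepsilon_i)+w^*(X_i)\varepsilon_i\big)+o_p(n^{-1/2}).$$

**Proof.** Suppose first that we have $\hat w$ with
$$\|\hat w-w^*\|_2=o_p(1).\tag{3.10}$$
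Take $\Lambda=\log n$. By (3.7), the vector $(w^*(X_i))$ is balanced with probability tending to one. In that case the choice of $w$ gives
$$P_3[(w-w^*)^2]\le4P_3[(\hat w-w^*)^2]=o_p(1).$$
Conditioning on $\mathcal F$ yields $P_3[(w-w^*)\varepsilon]=o_p(n^{-1/2})$. Since $\Lambda\delta_n=o(n^{-1/2})$, we get from (3.9) that $\hat H=P_3[h(\varepsilon)+w^*\varepsilon]+o_p(n^{-1/2})$. Following Schick (1986), we exchange the roles of the parts. The average $\hat H^*$ over the three cyclic arrangements has the stated representation.

It remains to construct $\hat w$. Take a sequence of nested partitions of $\mathcal X$ that generates its $\sigma$-field, the $l$-th having at most $2^l$ cells. Use $l=\lceil\log\log n\rceil$. Let $\hat\tau^2$, $\hat\rho$ and $\hat a$ be the cell averages, over the second part, of
$$\hat\varepsilon^2,\qquad\hat\varepsilon h(\hat\varepsilon),\qquad l\big(h(\hat\varepsilon-1/l)-h(\hat\varepsilon)\big),$$
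with value zero on empty cells. Truncate the first to $[1/C_0,C_0]$ and the other two at $\pm C_0\sup|h|$. These intervals contain the ranges of $\tau^2$, $\rho$ and $a$.

Given $X$ and the first part, the three displayed variables have variances $O(l^2)$. By (3.1) and (3.2), their means differ from $\tau^2$, $\rho$ and $a$ by at most $C(|\Delta|^\alpha+l^{-\alpha})$. The sampling error of the truncated cell averages is $O_p(l2^{l/2}n^{-1/2})$ in $L_1(M')$. By (3.4) and martingale convergence, the three estimators are consistent in $L_1(M')$. Being bounded, they are also consistent in $L_2(M')$.

Let $e_1=0,e_2,\dots$ be bounded functions that form a dense subset of $U$. They can be chosen without knowing $M'$. Let $\hat u$ minimize
$$P_2\big[(u-\hat\tau^2\hat a-\hat\rho)^2/\hat\tau^2\big]\quad\text{over}\quad U_l=\{e_j:j\le l,\ \sup|e_j|\le l\}.$$
Write $\Gamma(u)$ for this criterion with $M'$ in place of $P_2$. The criterion is a linear combination, with bounded coefficients, of the averages $P_2[1_Au^j]$ over cells $A$ and $j=0,1,2$. It therefore differs from $\Gamma$ by $O_p(l^32^ln^{-1/2})=o_p(1)$, uniformly on $U_l$. Since the distance from $u^*$ to $U_l$ tends to zero, $\Gamma(\hat u)\le\Gamma(u^*)+o_p(1)$.

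With $e=\hat u-u^*\in U$ we have
$$\Gamma(\hat u)-\Gamma(u^*)=\int\frac{e^2}{\hat\tau^2}\,dM'+2\int e\Big(\frac{u^*-\hat\rho}{\hat\tau^2}-\hat a\Big)dM' .$$
The function in parentheses converges in $L_2(M')$, in probability, to $w^*-a$, which is orthogonal to $e$. Thus $\|e\|_2^2\le o_p(1)\|e\|_2+o_p(1)$, and so $\|e\|_2=o_p(1)$. Hence $\hat w=(\hat u-\hat\rho)/\hat\tau^2$ satisfies (3.10). □

## 4. Necessary conditions for the error variance and for a mean response

We return to a known covariate distribution $M$. The function $h(z)=z^2$ violates Assumption A. Lemma 1 still applies if the second sample is made to carry another regression function. This sample then has a smaller divergence $I$, and a different rate results.

**Theorem 4.** *Let $\mathcal R$ be convex and $h(z)=z^2$. If $R_n=O(n^{-1/2})$, then $S_{n,2}=O(n^{-1/6})$.*

**Proof.** We have $\|r\|_2^2=E[Y^2]-E[\varepsilon^2]$, and $Y^2$ has bounded variance by (2.1). So $\|r\|_2^2$ has a $(\delta,1/4)$-accurate estimator with $\delta=Cn^{-1/2}$.

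Let $\mathcal G$ be a finite $\gamma$-separated subset of $\mathcal R$ within distance $2\gamma$ of some $r_0\in\mathcal R$. For $r,v\in\mathcal G$ and a sufficiently small fixed $\pi$, the mixture $(1-\pi)Q_r+\pi Q_v$ belongs to $\mathcal P(M)$. Its regression function has squared norm $\chi(r,v)=\|(1-\pi)r+\pi v\|_2^2$. For $r\ne g$ in $\mathcal G$,
$$\chi(r,r)-\chi(g,r)-\chi(r,g)+\chi(g,g)=2\pi(1-\pi)\|r-g\|_2^2\ge2\pi(1-\pi)\gamma^2 .$$
Choose $n\le C\gamma^{-4}$ so that the right-hand side exceeds $4\delta$. Then $r$ is determined by any estimate of $\chi(r,\cdot)$ with uniform error at most $\delta$.

Let $\xi$ consist of $n$ observations from $Q_r$, and let $\zeta$ consist of $n$ observations from $Q_v$ and the mixing coins. Apply Lemma 1 with the reference law given by $v=r_0$, with $I=2n\gamma^2$ and with $t=3$. We can take $k\le C\gamma^{-2}$. Thus $r$ is identified with probability at least $3/4$ from $kn\le C\gamma^{-6}$ observations. By (3.3), $\log|\mathcal G|\le C\gamma^{-4}$. Lemma 3 with $q=4$ completes the proof. □

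For Hölder balls the conclusion reads $s\ge d/4$, the known threshold for quadratic functionals.

Now suppose that $Y=r(X)+\varepsilon$, with $r\in\mathcal R$, is observed only if an indicator $D$ equals one. Let $\varepsilon$ be standard normal and independent of $(X,D)$, and let $P(D=1)=1/2$. Given $D=1$, the covariate has law $M$. Given $D=0$, it has an unknown $M$-density $v$ with $\|v\|_2^2\le2$. The inverse response probability is then $1+v(X)$, and its mean is at most $5/2$. We observe copies of $(X,D,DY)$.

**Theorem 5.** *If $E[Y]$ has a $(\delta,\eta)$-accurate estimator based on $n$ observations from this model, then*
$$S_{N,2}\le24\delta+6e^{-n}\quad\text{for all }N\ge3n^2/\eta^2 .$$
*In particular, minimax risk $O(n^{-1/2})$ for $E[Y]$ implies $S_{n,2}=O(n^{-1/4})$, and uniform asymptotic normality implies $S_{n,2}=o(n^{-1/4})$.*

**Proof.** The functional is $\chi(r,v)=\frac12\int(1+v)r\,dM$. Define $d(r,g)$ as in the proof of Theorem 1, and put $u=r-g$. Clearly $d(r,g)\le2\|u\|_2$, and the choice $v=1$ gives $|\int u\,dM|\le d(r,g)$.

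If $\|u\|_2>0$, let $e$ be the positive or the negative part of $u/\|u\|_2$. Then $v=1+e-\int e\,dM$ is an admissible density, and
$$\chi(r,v)-\chi(g,v)=\Big(1-\frac12\int e\,dM\Big)\int u\,dM+\frac12\int eu\,dM .$$
Hence $|\int eu\,dM|\le4d(r,g)$. Adding the two choices of $e$ gives $\|u\|_2\le8d(r,g)$.

Let $\xi$ consist of $n$ observations from $Q_r$, and let $\zeta$ consist of $n$ covariates with density $v$ and $n$ fair coins. Since $\int v\log v\,dM\le\log\|v\|_2^2<1$, Lemma 1 applies with $I=t=n$. Choose $\hat r$ as in the proof of Theorem 1, using subsets dense in $L_2(M)$. On the event of the lemma, $\|\hat r-r\|_2\le8d(\hat r,r)\le24\delta$. The last two assertions follow as in the Corollary. □

Hirshberg and Wager (2021) obtain asymptotically linear estimators of such means under Donsker conditions. They remark that these conditions essentially amount to the regression rate $o_p(n^{-1/4})$. Theorem 5 shows that in the present model this rate is needed for uniform asymptotic normality, whatever the class $\mathcal R$.

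## 5. An example separating the two norms

Our necessary condition for $E[h(\varepsilon)]$ refers to $L_1$, and our sufficient condition to $L_2$. We show that this difference cannot be removed. Let $\mathcal X=\{1,2,\dots\}$, let $M\{j\}$ be proportional to $j^{-\kappa}$ with $\kappa>1$, and let $\mathcal R$ consist of all functions with values in $\{0,1\}$.

**Theorem 6.** *In this model $S_{n,1}$ and $S_{n,2}^2$ have exact order $n^{-(\kappa-1)/\kappa}$. If $h$ is bounded and satisfies Assumption A, then $R_n=O(n^{-1/2})$ if and only if $\kappa\ge3/2$.*

**Proof.** Round the average response at $j$ to 0 or 1. Under $Q_r$ this misses $r(j)$ with probability at most $\exp(-cnM\{j\})$. Splitting the sum over $j$ at $n^{1/\kappa}$ gives the upper bounds for the two regression risks.

Now let $B=\{K+1,\dots,2K\}$, with $K\to\infty$, and suppose we have $N=O(K^\kappa)$ observations. Each point of $B$ is unobserved with probability bounded away from zero, and these events are negatively correlated. Hence a fixed fraction of $B$ is unobserved with probability tending to one. If the values of $r$ are drawn by fair coins, every estimator therefore satisfies
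$$\int_B|\hat r-r|^p\,dM\ge cK^{1-\kappa},\qquad p=1,2,\tag{5.1}$$
with probability tending to one. The choice $K=\lceil n^{1/\kappa}\rceil$ gives the lower bounds for the regression risks.

Next repeat the proof of Theorem 1 with $t=3$, $\eta=1/4$ and only those $v$ that vanish off $B$. Now $I\le nM(B)$, and the lower bound in (2.3) holds with $\int_B|r-g|\,dM$ in place of $\|r-g\|_1$. For each $\delta>4R_n$ we obtain $\int_B|\hat r-r|\,dM\le C\delta$ with probability at least $3/4$, from $N\le Cn(1+nM(B))$ observations. For $K=\lceil n^{2/(2\kappa-1)}\rceil$ we have $N=O(K^\kappa)$. So (5.1) gives, for large $n$,
$$R_n\ge c\,n^{-2(\kappa-1)/(2\kappa-1)} .$$
This is of larger order than $n^{-1/2}$ if $\kappa<3/2$.

For the converse put $h_1(y)=h(y-1)-h(y)$, so that $h(\varepsilon)=h(Y)+r(X)h_1(Y)$. Take two disjoint parts of the sample of size $m=\lfloor n/2\rfloor$. Define $\tilde r(j)=P_1[Y1(X=j)]/M\{j\}$ for $j\le n$, and $\tilde r(j)=0$ otherwise. Let
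$$T=P_2[h(Y)+\tilde r(X)h_1(Y)] .$$
Its bias is $O(M\{j:j>n\})=O(n^{1-\kappa})$. Since $E\|\tilde r\|_2^2=O(1)$, its conditional variance given the first part has mean $O(1/n)$. Its conditional mean is
$$E[h(Y)]+P_1\big[Y\,E(h_1(Y)\mid X)\,1(X\le n)\big],$$
which has variance $O(1/n)$. These bounds are uniform over $\mathcal P(M)$, so $R_n=O(n^{-1/2})$ for $\kappa\ge3/2$. □

For $3/2\le\kappa<2$, the functional has the rate $n^{-1/2}$ although the regression rate in $L_2$ is slower than $n^{-1/4}$. For $4/3<\kappa<3/2$, it does not have this rate although the regression rate in $L_1$ is faster than $n^{-1/4}$.
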